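# Gap Safe Screening without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap Safe rules certify, while a solver is running, that some coordinates of the solution of a sparse problem are zero. Dantas, Soubies and Févotte showed that the dual function need only be locally strongly concave. Their theorem and its later refinements require a convex data-fidelity term, which excludes every $\beta$-divergence with $\beta\notin[1,2]$. We remove this requirement: positive curvature is needed only locally, and only along the span of the columns that survive the test. The resulting rule certifies that a descent solver is trapped near a local minimizer and that the discarded coordinates vanish there. For $\ell_1$-regularized $\beta$-divergence regression, with any real $\beta$ and almost every data vector, it converges at every local minimizer. For rational $\beta\notin[1,2]$, no polynomial-time converging rule can be safe for global minimizers unless P = NP. Convex problems also benefit. The new sphere lies inside the previous one and is smaller by a factor of at least $\sqrt2$. For the $\ell_1$-norm, a projected dual point gives a radius $O(\varepsilon^{1/2})$ in the primal suboptimality $\varepsilon$, whereas the known spheres built on the rescaled residual typically reach only $\varepsilon^{1/4}$.

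## 1. Introduction

Most coordinates of the solution of a large sparse problem are zero, and a solver wastes effort on each of them until it is recognized as such. Safe screening supplies proofs that given coordinates vanish, so that their columns can be deleted for good. These proofs rest on convex duality. Yet several standard losses are not convex, among them the Itakura–Saito divergence of audio processing.

**A short tour of earlier screening rules.** Safe screening goes back to El Ghaoui et al. (2012). The Gap Safe rule (Ndiaye et al., 2017) encloses the dual solution in a sphere whose radius is governed by the duality gap. Dantas et al. (2021) weakened its hypothesis from global to local strong concavity of the dual function, which brought in the Kullback–Leibler (KL) divergence. They later computed the limit of their sphere refinement loop (Dantas et al., 2023).

Smaller regions are now known. For least squares, there are the domes of Yamada and Yamada (2021) and Tran et al. (2022). For convex losses with a globally Lipschitz gradient, the RYU ball (Tran et al., 2025) gains a factor $\sqrt2$ on the radius; see also Johnson and Guestrin (2018). Herzet et al. (2022) dispense with strong concavity, but not with convexity. Massias et al. (2020) improve the dual point by extrapolation, with an analysis for two solvers under non-degeneracy. Saoud (2026) certifies the future zeros of a primal-dual flow for the Lasso.

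Non-convex *penalties* have also been studied. Rakotomamonjy et al. (2019) screen the convex subproblems of a majorization-minimization scheme, and Atamtürk and Gómez (2020) use a convex relaxation whose gap need not vanish. We know of no earlier converging safe rule for a non-convex *loss*.

**Problem and standing assumptions.** We consider

$$\min_{x\in\mathcal C}\;P(x):=F(Ax)+\lambda\,\Omega(x),\tag{1}$$

with $A\in\mathbb R^{m\times n}$ and $\lambda>0$, under the following assumptions.

- $\mathcal C$ is $\mathbb R^n$ or $\mathbb R^n_+$.
- $\Omega(x)=\sum_{g\in\mathcal G}\Omega_g(x_g)$, where $\mathcal G$ is a partition of the coordinates and each $\Omega_g$ is a norm.
- $F$ is continuously differentiable on an open convex set $\mathcal U$, and $A\mathcal C\subseteq\mathcal Z_0\subseteq\mathcal U$ for some closed convex set $\mathcal Z_0$.

We do not assume that $F$ is convex.

**Contributions and outline.** Section 2 recalls the convex theory. Our main result, Theorem 4 in Section 3, gives a safe sphere for non-convex $F$. It contains and sharpens the theorem of Dantas et al. (2021), and it contains the RYU ball for problem (1). Theorem 6 turns it into a checkable guarantee on the solver, and Theorem 11 gives the radius $O(\varepsilon^{1/2})$. Section 4 compares this rate with those of earlier spheres, covers every real $\beta$ (Theorem 13), and proves that global safety is intractable (Theorem 14). Section 5 works out two examples. The longer proofs are in the appendices.

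## 2. Safe Screening and Stationary Points

### 2.1 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal B(c,r)$ for the closed ball. The $j$-th column of $A$ is $a_j$, and $A_T$ gathers the columns of a group or set of groups $T$. We call $Ax$ the *fit* of $x$ and $\vartheta(z):=-\nabla F(z)/\lambda$ the *residual* at $z$. A function $D$, possibly taking the value $-\infty$, is $\alpha$-strongly concave on a closed convex set ($\alpha>0$) if $D+\frac\alpha2\|\cdot\|^2$ is concave there.

With $\mathcal C_g$ the factor of $\mathcal C$ corresponding to $g$, let

$$N_g(\theta):=\max\{\langle\theta,A_gv\rangle: v\in\mathcal C_g,\ \Omega_g(v)\le1\},\qquad\Delta:=\{\theta:N_g(\theta)\le1\ \text{for all }g\}.$$

For the $\ell_1$-norm, $N_j(\theta)$ is $|a_j^{\mathsf T}\theta|$ if $\mathcal C=\mathbb R^n$ and $[a_j^{\mathsf T}\theta]^+$ if $\mathcal C=\mathbb R^n_+$. For $x\in\mathcal C$, the *complementarity defect* is

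$$\gamma(x,\theta):=\Omega(x)-\langle\theta,Ax\rangle\ \ge\ \sum_g\big(1-N_g(\theta)\big)\,\Omega_g(x_g).\tag{2}$$

It is non-negative when $\theta\in\Delta$.

### 2.2 Screening Tests

A point $x^\star\in\mathcal C$, with fit $z^\star$ and residual $\theta^\star=\vartheta(z^\star)$, is *stationary* if

$$\theta^\star\in\Delta\quad\text{and}\quad\gamma(x^\star,\theta^\star)=0.\tag{3}$$

By homogeneity of $\Omega$, this is the first-order optimality condition of (1), so every local minimizer is stationary.

**Definition 1 (Survivors).** For $\mathcal R\subseteq\mathbb R^m$, $\operatorname{Surv}(\mathcal R)$ is the set of groups $g$ such that $N_g(\theta)\ge1$ for some $\theta\in\mathcal R$.

By (2) and (3), if $\theta^\star\in\mathcal R$ then $x^\star$ vanishes outside $\operatorname{Surv}(\mathcal R)$. Moreover, for all $x\in\mathcal C$ and $\theta\in\Delta$,

$$\langle\theta-\theta^\star,z^\star-Ax\rangle=\gamma(x,\theta)-\gamma(x^\star,\theta)-\gamma(x,\theta^\star)\le\gamma(x,\theta).\tag{4}$$

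Variational inequalities of this kind were used for screening by Liu et al. (2014). Neither fact requires convexity.

**The convex case.** If $F$ is convex, stationary points are global minimizers, and $\theta^\star$ maximizes over $\Delta$ the dual function $D(\theta)=\inf_{u\in\mathcal U}F(u)+\lambda\langle\theta,u\rangle$. Put $\operatorname{Gap}(x,\theta)=P(x)-D(\theta)$. The result we improve is the following.

**Theorem 2 (Dantas et al., 2021, Theorem 5).** *Let $F$ be convex and separable, and let $D$ be $\alpha$-strongly concave on $\mathcal S\ni\theta^\star$. For all $x\in\mathcal C$ and $\theta\in\Delta\cap\mathcal S$ with $D(\theta)>-\infty$,*

$$\theta^\star\in\mathcal B\Big(\theta,\sqrt{2\operatorname{Gap}(x,\theta)/\alpha}\Big).$$

### 2.3 Screening with Descent Solvers

On a non-convex problem, a solver generally finds a local minimizer, and screening should preserve that outcome. We consider the following solvers.

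**Definition 3 (Descent sequence).** A sequence $(x^k)$ in $\mathcal C$ is a *descent sequence* if $P\le P(x^k)$ on the segment $[x^k,x^{k+1}]$ for every $k$.

This holds whenever each step decreases a convex majorant of $P$ that is tight at $x^k$; compare Jacobson and Fessler (2007). Examples are proximal gradient and coordinate steps with a majorizing step size, and the majorization-minimization updates of Févotte and Idier (2011) for every $\beta$.

## 3. Exploiting Curvature along the Surviving Groups

Without convexity, the duality gap need not vanish at a solution, however much the problem is localized (Section 5.2). However, fits of sparse vectors lie in a small subspace, and $F$ can be altered away from that subspace without changing their cost.

Fix a convex set $\mathcal Z\subseteq\mathcal U$, a subspace $V\subseteq\mathbb R^m$ and $\rho\ge0$. Let $\Pi$ be the orthogonal projector onto $V^\perp$, and define

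$$F_\rho(u):=F(u)+\frac\rho2\|\Pi u\|^2,\qquad\vartheta_\rho:=-\frac{\nabla F_\rho}{\lambda},\qquad D_\rho(\theta):=\inf_{u\in\mathcal Z}F_\rho(u)+\lambda\langle\theta,u\rangle.$$

This quadratic term is the classical augmented Lagrangian device (see Rockafellar, 2019). It moves the residual by at most

$$\tau:=\sup_{u\in\mathcal Z}\frac\rho\lambda\|\Pi u\|,$$

which we assume finite. The difficulty is that the right $V$ depends on the unknown solution. The next theorem shows that the screening test itself can validate a guess of $V$. It is proved in Appendix A.

**Theorem 4 (Safe sphere without convexity).** *Let $x\in\mathcal C$ have fit $z\in\mathcal Z\cap V$, let $\theta\in\Delta$, and let $x^\star$ be any stationary point with fit $z^\star\in\mathcal Z$. Define $\bar\theta$ and $r\ge0$ in one of the following two settings.*

*(a) $F_\rho$ is convex on $\mathcal Z$, $D_\rho(\theta)>-\infty$, and $D_\rho$ is $\alpha$-strongly concave on a closed convex set $\mathcal S$ containing $\theta$ and $\vartheta_\rho(z^\star)$. Put*

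$$\bar\theta=\operatorname*{argmax}_{\eta\in\mathcal S}\ D_\rho(\eta)-\lambda\langle\eta,z\rangle,\qquad r^2=\frac{P(x)-D_\rho(\theta)}{\alpha}-\frac{\|\theta-\bar\theta\|^2}{4}.$$

*(b) $F$ is $C^2$, and $\mu I\preceq\nabla^2F_\rho\preceq LI$ on $\mathcal Z$ with $\mu>0$. Put*

$$\bar\theta=\vartheta(z),\qquad r^2=\frac L\lambda\,\gamma(x,\theta)+\frac L{4\mu}\|\theta-\bar\theta\|^2.$$

*Let $c=(\theta+\bar\theta)/2$, and suppose that*

$$\operatorname{range}(A_g)\subseteq V\quad\text{for every }g\in\operatorname{Surv}\big(\mathcal B(c,r+\tau)\big).\tag{5}$$

*Then $z^\star\in V$ and $\theta^\star\in\mathcal B(c,r)$.*

Setting (a) is the direct extension of Theorem 2. Setting (b) involves no conjugate function and is the one our algorithm uses.

**Corollary 5.** *Under the hypotheses of Theorem 2, setting (a) with $\mathcal Z=\mathcal U$, $V=\mathbb R^m$ and $\rho=0$ gives a safe sphere. It is contained in the sphere of Theorem 2, and its radius is smaller by a factor of at least $\sqrt2$.*

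*Proof.* Here $D_\rho=D$ and (5) is trivial. We have $r^2\le\operatorname{Gap}/\alpha$. By the parallelogram law, $\mathcal B(c,r)=\{\eta:\|\eta-\theta\|^2+\|\eta-\bar\theta\|^2\le2\operatorname{Gap}/\alpha\}$, which gives the inclusion. ∎

If $\mathcal S$ is a box, $\bar\theta$ is simply $\vartheta(z)$ clipped to $\mathcal S$. If $\mathcal S=\mathbb R^m$, we recover the RYU ball. The idea of adding two strong concavity inequalities, used for setting (a), is that of Tran et al. (2025).

### 3.1 Trapping the Solver

Theorem 4 is safe in the classical, global sense whenever $\mathcal Z$ contains the fits of all global minimizers. In general, one more inequality certifies that the solver cannot leave $\mathcal Z$. The proof is in Appendix B.

**Theorem 6.** *Let $x\in\mathcal C$ have fit $z\in V$, let $\theta\in\Delta$, and let $\mathcal Z=\mathcal B(z,R)\cap\mathcal Z_0$ with $R>0$. Assume setting (b), condition (5), and*

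$$h:=\frac\mu2R^2-\lambda R\,\|\theta-\vartheta(z)\|-\lambda\gamma(x,\theta)>0.$$

*Let $\mathcal W=\{x'\in\mathcal C:\|Ax'-z\|<R,\ P(x')<P(x)+h\}$. Then:*

1. *A descent sequence that enters $\mathcal W$ stays in $\mathcal W$.*
2. *$\mathcal W$ contains a local minimizer $x^\star$. Every stationary point with fit in $\mathcal Z$ has the same fit and cost as $x^\star$, and vanishes outside $\operatorname{Surv}(\mathcal B(c,r))$.*
3. *Restrict (1) to any set of groups containing $\operatorname{Surv}(\mathcal B(c,r))$ and the support of $x$. Every stationary point of the restricted problem with fit in $\mathcal Z$ also has the same fit and cost as $x^\star$.*

Thus all stationary cluster points of a descent solver started in $\mathcal W$ have the same fit and cost, with or without screening. If $F$ is convex, any minimizer is one descent step from $x^\star$ and so lies in $\mathcal W$. The certificate is then globally safe.

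We next show when the certificate can be obtained.

**Definition 7 (Regular point).** Let $F$ be $C^2$, let $x^\star$ be stationary, and let $E=\{g:N_g(\theta^\star)=1\}$ be its *saturated set*. We call $x^\star$ *regular* if $\nabla^2F(z^\star)$ is positive definite on $\operatorname{range}(A_E)$.

Regularity requires neither injectivity of $A_E$ nor strict complementarity. It holds vacuously if $E=\emptyset$. The following is a quantitative form of a classical lemma (Debreu, 1952).

**Lemma 8.** *Let $M$ be symmetric with operator norm at most $H$. Suppose that $v^{\mathsf T}Mv\ge\nu\|v\|^2$ on $V$, where $0<\nu\le H$. Then $M+(4H^2/\nu)\,\Pi\succeq(\nu/2)I$.*

*Proof.* For $v\in V$ and $w\in V^\perp$,

$$(v+w)^{\mathsf T}M(v+w)\ge\nu\|v\|^2-2H\|v\|\|w\|-H\|w\|^2\ge\frac\nu2\|v\|^2-\frac{3H^2}\nu\|w\|^2.$$

The claim follows since $H^2/\nu\ge\nu/2$. ∎

**Corollary 9 (Convergence).** *Let $x^k\to x^\star$ in $\mathcal C$, with $x^\star$ regular. Let $\bar x^k$ be $x^k$ with the groups outside $E$ set to zero, and let*

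$$\theta^k=\vartheta(A\bar x^k)\big/\max\big(1,\max\nolimits_gN_g(\vartheta(A\bar x^k))\big).$$

*There are $\rho,\mu,L,R$ such that, for all large $k$, Theorem 6 applies to $(\bar x^k,\theta^k)$ with $V=\operatorname{range}(A_E)$, both $x^k$ and $x^\star$ lie in $\mathcal W$, and $\operatorname{Surv}(\mathcal B(c,r))=E$.*

*Proof.* Lemma 8 gives $\rho>0$ with $\nabla^2F_\rho(z^\star)\succ0$. Take $R$ so small that bounds $\mu,L$ hold on $\mathcal B(z^\star,2R)\subset\mathcal U$ and $\operatorname{Surv}(\mathcal B(\theta^\star,2\rho R/\lambda))=E$. We have $\tau\le\rho R/\lambda$, while $c\to\theta^\star$, $r\to0$ and $h\to\mu R^2/2$. Hence, for large $k$, the survivors in (5) belong to $E$, $h>0$, and $x^k,x^\star\in\mathcal W$. Finally, $E\subseteq\operatorname{Surv}(\mathcal B(c,r))$ because $\theta^\star\in\mathcal B(c,r)$. ∎

### 3.2 Screening with a Projected Dual Point

We now give an explicit rule that uses no knowledge of $x^\star$. In this subsection, $\mathcal C=\mathbb R^n_+$, $\Omega=\|\cdot\|_1$, $F(u)=\sum_if_i(u_i)$ is $C^2$, and $\mathcal Z_0$ is $\mathbb R^m$ or $\mathbb R^m_+$. Index $j$ then survives $\mathcal B(c,r)$ exactly when $a_j^{\mathsf T}c+r\|a_j\|\ge1$.

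Rescaling the residual leaves a defect $\gamma$ that is of first order in the error. Algorithm 1 instead projects the residual onto a guessed face of $\Delta$, which makes the defect zero. Guessing and projecting in this way are familiar from Facchinei et al. (1998) and Ye (1992). Pairs with zero defect were used for Lasso screening by Malti and Herzet (2016).

> **Algorithm 1: Projected Gap Safe certificate.** Input: $x\ge0$ and a trial radius $R>0$.
>
> 1. Set $z=Ax$ and $I_i=\{u_i:u\in\mathcal Z_0,\ |u_i-z_i|\le2R\}$. Compute $l_i=\min_{I_i}f_i''$ and $H=\max_i\max_{I_i}|f_i''|$.
> 2. Set $T=\operatorname{Surv}(\mathcal B(\vartheta(z),HR/\lambda))$ and $V=\operatorname{range}(A_T)$. Let $\bar x$ be $x$ with the entries outside $T$ set to zero, and let $\bar z=A\bar x$.
> 3. Let $\nu$ be the minimum of $v^{\mathsf T}\operatorname{Diag}(l)\,v$ over unit vectors $v\in V$. Let $\theta$ be the orthogonal projection of $\vartheta(\bar z)$ onto $\{\eta:A_T^{\mathsf T}\eta=\mathbf 1\}$. Reject if $T$ or this affine set is empty, or if $\nu\le0$.
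> 4. With $e=\|\theta-\vartheta(\bar z)\|$, set
> $$c=\frac{\theta+\vartheta(\bar z)}2,\qquad r=\frac{2He}\nu,\qquad\bar\tau=\frac{4H^2R}{\lambda\nu},\qquad h=\frac{\nu R^2}4-\lambda eR.$$
> 5. Accept if $\operatorname{Surv}(\mathcal B(c,r+\bar\tau))\subseteq T$, $\|z-\bar z\|<R$ and $h>[P(x)-P(\bar x)]^+$. In that case, delete the columns outside $T$ and resume the solver from $\bar x$. Otherwise reject.

Given the curvature bounds, a call costs $O(m|T|^2)$ operations and a constant number of products with $A$ or $A^{\mathsf T}$. A rejected call changes nothing.

**Proposition 10.** *If Algorithm 1 accepts, then Theorem 6 applies to $(\bar x,\theta)$, and both $x$ and $\bar x$ lie in $\mathcal W$.*

*Proof.* The set $\mathcal Z=\mathcal B(\bar z,R)\cap\mathcal Z_0$ lies in $\prod_iI_i$. By Lemma 8, setting (b) holds with $\rho=4H^2/\nu$, $\mu=\nu/2$ and $L=2\rho$, and we have $\tau\le\bar\tau$. The constraints in $T$ are tight at $\theta$, so $\gamma(\bar x,\theta)=0$. The other constraints hold because $\theta\in\mathcal B(c,r)$ and no index outside $T$ survives. Hence $\theta\in\Delta$, and $r$ and $h$ are those of Theorems 4 and 6. Step 5 gives (5), $h>0$ and $x\in\mathcal W$. ∎

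To quantify acceptance, let $x^\star$ be regular with $E\ne\emptyset$. Define $l^\star$ and $H_\star$ as in Step 1, on intervals of half-width $R_\star$ around $z^\star$. Define $\nu_\star$ as in Step 3, from $l^\star$ and $\operatorname{range}(A_E)$. By regularity, we can fix $R_\star>0$ such that $\nu_\star>0$. Let $\delta>0$ be a *margin*, meaning that $a_j^{\mathsf T}\theta^\star+\delta\|a_j\|\le1$ for all $j\notin E$. Put

$$\kappa=\frac{H_\star}{\nu_\star}\ge1,\qquad R_1=\min\Big\{\frac{R_\star}3,\ \frac{\lambda\delta}{8\kappa H_\star}\Big\}.$$

**Theorem 11.** *Let $x\ge0$ satisfy $\|Ax-z^\star\|\le R_1$. Then $\varepsilon:=P(x)-P(x^\star)\ge0$. For every $R>0$ such that*

$$13\,\kappa\sqrt{\varepsilon/\nu_\star}\le R\le R_1,\tag{6}$$

*Algorithm 1 accepts with $T=E$. Its sphere contains $\theta^\star$, and*

$$r\le2\kappa\,\|\vartheta(\bar z)-\theta^\star\|\le\frac{6\kappa^2}\lambda\sqrt{\nu_\star\,\varepsilon}.\tag{7}$$

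*If $F$ is convex, the assumption $\|Ax-z^\star\|\le R_1$ follows from (6).*

The proof is in Appendix C. By (7), the radius is within a factor $4\kappa$ of that of the smallest ball containing $\vartheta(\bar z)$ and $\theta^\star$.

The power of two in $(R_1/2,R_1]$ satisfies (6) as soon as $\varepsilon\le\nu_\star R_1^2/(26\kappa)^2$. For small margins, this threshold is of order $\delta^2$. In particular, it suffices to try one power of two per call, with each recurring infinitely often. Any sequence converging to $x^\star$ is then accepted with $T=E$ after finitely many calls.

## 4. Particular Cases

We apply Section 3.2 to logistic regression and to the $\beta$-divergences

$$f_i(u)=d_\beta(y_i\mid u+\epsilon_0),\qquad d_\beta(y\mid w)=\int_y^ws^{\beta-2}(s-y)\,ds,\tag{8}$$

with $A\ge0$, $\epsilon_0>0$ and $\mathcal Z_0=\mathbb R^m_+$.

### 4.1 Required Quantities

With $w=u+\epsilon_0$, we have

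$$f_i'(u)=w^{\beta-2}(w-y_i),\qquad f_i''(u)=w^{\beta-3}\big((\beta-1)w+(2-\beta)y_i\big).$$

The extreme values of $f_i''$ on an interval are attained at its endpoints or, for $\beta\ne1$, at $w=(\beta-3)y_i/(\beta-1)$. For the logistic loss, $f_i''(u)=\mathrm e^u/(1+\mathrm e^u)^2$, and the only interior candidate is $u=0$. The curvature bounds therefore cost $O(m)$.

No conjugate is needed. This matters even for $\beta\in(1,2)$, where the lack of a closed form led Dantas et al. (2021) to treat only $\beta=1.5$.

### 4.2 Convex Losses

We have $f_i''>0$ for the quadratic and logistic losses, for $\beta\in(1,2]$, and for KL rows with $y_i>0$. Two reductions cover the remaining cases.

- KL rows with $y_i=0$ contribute a constant plus $\sum_jp_jx_j$, with $p_j\ge0$. The substitution $x_j'=(1+p_j/\lambda)x_j$ absorbs them into the penalty.
- An unconstrained $\ell_1$ problem becomes a non-negative one on replacing $A$ by $[A,-A]$.

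After these reductions, every minimizer is regular. So, whenever the solution is non-zero, Theorem 11 applies to all four problems of Dantas et al. (2021) with no further assumption. Since $\nu_\star\ge\min_il_i^\star$, its constants can be bounded without any singular value of $A$.

The next result, proved in Appendix D, shows that the earlier spheres do not reach this rate with the usual dual point.

**Proposition 12.** *In the setting of Section 3.2, let $f_i''>0$ for all $i$, and let the support of a minimizer $x^\star$ contain two different columns. Let $x_t=x^\star+td$, where $d$ is supported in the support of $x^\star$. For all such $d$ outside a hyperplane, there is $K>0$ such that the following holds for small $t>0$.*

*We have $P(x_t)-P(x^\star)=O(t^2)$. Yet, for every $\theta\in\Delta$ that is a non-negative multiple of $\vartheta(Ax_t)$, and every admissible $(\mathcal S,\alpha)$, the spheres of Theorem 2 and Corollary 5 have radius at least $K\sqrt t$.*

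This covers the refined spheres of Dantas et al. (2021, 2023) and the RYU ball. Their radii are at least of order $\varepsilon^{1/4}$, while (7) is of order $\varepsilon^{1/2}$. The proposition makes no claim about extrapolated dual points.

### 4.3 Non-Convex $\beta$-Divergences

For $\beta\notin[1,2]$, negative curvature is common at the solution. In the Itakura–Saito model ($\beta=0$), $y_i/w_i$ is a standard exponential variable and $f_i''<0$ when $y_i<w_i/2$. This affects about 39% of the rows at the true fit. Regularity nevertheless holds generically.

**Theorem 13.** *Fix $\beta\in\mathbb R$, $A\ge0$, $\lambda>0$ and $\epsilon_0>0$. For Lebesgue-almost every $y\in(0,\infty)^m$, every local minimizer of the non-negative $\ell_1$ problem with loss (8) is regular.*

The proof, in Appendix E, follows the method of Spingarn and Rockafellar (1979). By Corollary 9, for almost every $y$ and along any sequence converging to a local minimizer, all unsaturated coordinates can be discarded in finite time. Algorithm 1 does so whenever that minimizer is non-zero.

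In the convex case, Gap Safe rules are safe for global minimizers and discard all unsaturated coordinates when given the exact solution. For $\beta\notin[1,2]$, no efficient rule has both properties unless P = NP.

**Theorem 14.** *Fix a rational $\beta\notin[1,2]$ and $\epsilon_0=1$, and consider the non-negative $\ell_1$ problem with loss (8). Suppose that a polynomial-time algorithm takes rational $A\ge0$, $y>0$, $\lambda>0$ and $x\ge0$, and returns an index set $J$ such that:*

1. *every global minimizer vanishes on $J$;*
2. *if $x$ is the unique global minimizer, then $J$ contains every $j$ with $a_j^{\mathsf T}\vartheta(Ax)<1$.*

*Then P = NP.*

The proof, in Appendix F, encodes a copositivity question, in the spirit of Murty and Kabadi (1987).

## 5. Two Worked Examples

### 5.1 Least Squares

Let $F(u)=\frac12\|y-u\|^2$, $A=I_3$, $\lambda=1$ and $y=(2,2,1-\delta)$, with $0<\delta<1/2$. Then $x^\star=(1,1,0)$ and $\theta^\star=(1,1,1-\delta)$. At $x=(1+t,1,0)$ with $0<t\le1/2$, we have $\varepsilon=t^2/2$. The residual $\theta=(1-t,1,1-\delta)$ is already feasible, and $\operatorname{Gap}=\gamma=t(1+t)$.

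The dome of Yamada and Yamada (2021) and Tran et al. (2022) is

$$\{\theta+u:\ \|u\|^2\le\langle u,x\rangle\le\gamma\}.$$

It lies inside the RYU ball $\mathcal B(\theta,\sqrt\gamma)$. If $t\ge2\delta^2$, it contains the point given by $u=\gamma x/\|x\|^2+(0,0,\delta)$, whose third coordinate is 1. Hence neither the dome, the RYU ball nor the Gap Safe sphere discards the third coordinate until $\varepsilon<2\delta^4$.

Algorithm 1 with $R=5t$ has $H=\nu=1$ and $e=t$, and it accepts when $22t<\delta$. Convexity allows a much better constant. With the projected point $(1,1,1-\delta)$, $\rho=0$, $\mu=L=1$ and $\mathcal Z=V=\mathbb R^3$, Theorem 4 gives $r=t/2$. The third coordinate is then discarded as soon as $\varepsilon<2\delta^2$.

### 5.2 Itakura–Saito Divergence

Let $\beta=0$, $\epsilon_0=\lambda=1$, $a_1=(1,1)$, $a_2=(1,0)$ and $y=(\frac12,\frac{15}2)$. The cost increases with $x_2$. At $x_2=0$, its derivative in $w=1+x_1$ is $(w-2)(w+4)/w^2$. The global minimizer is therefore $x^\star=(1,0)$, with

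$$\theta^\star=\big(-\tfrac38,\tfrac{11}8\big),\qquad\nabla^2F(z^\star)=\operatorname{Diag}\big(-\tfrac18,\tfrac{13}8\big).$$

Take $\rho=0$ and any convex neighbourhood $\mathcal Z$ of $z^\star$. A zero gap at $(x^\star,\theta)$ with $\theta\in\Delta$ would make $z^\star$ a local minimizer of $F+\langle\theta,\cdot\rangle$. The negative eigenvalue forbids this, so localization alone cannot close the gap.

Along $a_1$, however, the curvature is $3/4$. The point is regular, and by Theorem 11 Algorithm 1 discards $a_2$ near $x^\star$.

## 6. Conclusion

We have shown that Gap Safe screening needs curvature only along the columns that survive its own test. This extends it to non-convex losses, including all $\beta$-divergences. For the convex problems treated before, a projected dual point improves the radius from order $\varepsilon^{1/4}$ to $\varepsilon^{1/2}$.

In the non-convex case, the guarantee concerns the minimizer that the solver approaches, and Theorem 14 shows that this cannot be avoided in general. The improved rate is proved only for the $\ell_1$-norm, and it requires a factorization of the surviving columns. We have not measured running times.

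## Appendix A. Proof of Theorem 4

Since $z\in V$, we have $F_\rho(z)=F(z)$ and $\vartheta_\rho(z)=\vartheta(z)$.

*Step 1: $\theta\in\mathcal B(c,r)$.* In setting (b), this follows from $L\ge\mu$ and $\gamma(x,\theta)\ge0$.

In setting (a), the function $D_\rho-\lambda\langle\cdot,z\rangle$ is upper semicontinuous, strongly concave on $\mathcal S$, finite at $\theta$, and bounded above by $F(z)$. Hence $\bar\theta$ exists, and

$$D_\rho(\xi)-\lambda\langle\xi,z\rangle\le F(z)-\frac\alpha2\|\xi-\bar\theta\|^2\qquad(\xi\in\mathcal S).\tag{9}$$

Taking $\xi=\theta$ gives $P(x)-D_\rho(\theta)\ge\lambda\gamma(x,\theta)+\frac\alpha2\|\theta-\bar\theta\|^2$. Therefore

$$r^2\ge\frac\lambda\alpha\gamma(x,\theta)+\frac14\|\theta-\bar\theta\|^2\ge\|\theta-c\|^2.\tag{10}$$

*Step 2: shifted points are feasible.* We claim that

$$\theta_u:=\theta+\frac\rho\lambda\Pi u\in\Delta\qquad(u\in\mathcal Z).\tag{11}$$

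If $\operatorname{range}(A_g)\subseteq V$, then $N_g(\theta_u)=N_g(\theta)\le1$. Otherwise, by (5), $g$ does not survive $\mathcal B(c,r+\tau)$. This ball contains $\theta_u$ by Step 1, so $N_g(\theta_u)<1$.

*Step 3: a variational inequality for $F_\rho$.* Let $\eta=\vartheta_\rho(z^\star)=\theta^\star-\rho\Pi z^\star/\lambda$. Then $\theta_{z^\star}-\theta^\star=\theta-\eta$. Also $\gamma(x,\theta_{z^\star})=\gamma(x,\theta)$, because $\Pi z=0$. Applying (4) to $\theta_{z^\star}$ yields

$$\langle\theta-\eta,z^\star-z\rangle\le\gamma(x,\theta).\tag{12}$$

*Step 4: $\eta\in\mathcal B(c,r)$.* In setting (a), convexity of $F_\rho$ on $\mathcal Z$ gives $D_\rho(\eta)=F_\rho(z^\star)+\lambda\langle\eta,z^\star\rangle$. Thus $\eta$ maximizes $D_\rho-\lambda\langle\cdot,z^\star\rangle$, and strong concavity gives

$$D_\rho(\theta)-\lambda\langle\theta,z^\star\rangle\le D_\rho(\eta)-\lambda\langle\eta,z^\star\rangle-\frac\alpha2\|\theta-\eta\|^2.$$

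Add (9) with $\xi=\eta$, then use (12):

$$\frac\alpha2\big(\|\eta-\theta\|^2+\|\eta-\bar\theta\|^2\big)\le F(z)+\lambda\langle\theta,z\rangle-D_\rho(\theta)+\lambda\langle\theta-\eta,z^\star-z\rangle\le P(x)-D_\rho(\theta).$$

The left-hand side equals $\alpha\|\eta-c\|^2+\frac\alpha4\|\theta-\bar\theta\|^2$, so $\|\eta-c\|\le r$.

In setting (b), let $M=\int_0^1\nabla^2F_\rho(z+t(z^\star-z))\,dt$. Then $\mu I\preceq M\preceq LI$ and $z^\star-z=\lambda M^{-1}(\bar\theta-\eta)$. Put $p=(\theta-\bar\theta)/2$, so that $\theta-\eta=(c-\eta)+p$ and $\bar\theta-\eta=(c-\eta)-p$. Inequality (12) becomes

$$(c-\eta)^{\mathsf T}M^{-1}(c-\eta)\le\frac{\gamma(x,\theta)}\lambda+p^{\mathsf T}M^{-1}p.$$

Hence $\|c-\eta\|^2\le L\big(\gamma(x,\theta)/\lambda+\|p\|^2/\mu\big)=r^2$.

*Step 5: conclusion.* Since $\|\theta^\star-\eta\|\le\tau$, we have $\theta^\star\in\mathcal B(c,r+\tau)$. So $x^\star$ is supported on the survivors of this ball, and (5) gives $z^\star\in V$. Then $\theta^\star=\eta\in\mathcal B(c,r)$. ∎

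## Appendix B. Proof of Theorem 6

In setting (b), Steps 1 and 2 above do not involve $x^\star$, so (11) holds. Let $x'\in\mathcal C$ have fit $z'\in\mathcal Z$. From $\gamma(x',\theta_{z'})\ge0$ we get $\lambda\Omega(x')\ge\lambda\langle\theta,z'\rangle+\rho\|\Pi z'\|^2$. By strong convexity of $F_\rho$,

$$P(x')\ge F_\rho(z')+\lambda\langle\theta,z'\rangle\ge P(x)-\lambda\gamma(x,\theta)+\lambda\langle\theta-\vartheta(z),z'-z\rangle+\frac\mu2\|z'-z\|^2.$$

In particular,

$$x'\in\mathcal C,\quad\|Ax'-z\|=R\quad\Longrightarrow\quad P(x')\ge P(x)+h.\tag{13}$$

*Claim 1.* Along a descent segment starting in $\mathcal W$, the cost stays below $P(x)+h$. By (13) and continuity, the fit stays at distance less than $R$ from $z$.

*Claim 2.* The set $\{x'\in\mathcal C:Ax'\in\mathcal Z,\ P(x')\le P(x)\}$ is non-empty and compact, because $F$ is bounded on $\mathcal Z$ and $\Omega$ is a norm. By (13), it lies in $\mathcal W$. A minimizer $x^\star$ of $P$ on this set minimizes $P$ on $\mathcal W$, which is open in $\mathcal C$. It is therefore a local minimizer.

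Let $x'$ and $x''$ be stationary with fits $z',z''\in\mathcal Z$. By Theorem 4, they vanish outside $\operatorname{Surv}(\mathcal B(c,r))$, and $z',z''\in V$. On $\mathcal Z\cap V$, the function $F=F_\rho$ is $\mu$-strongly convex. With $\theta'=\vartheta(z')$,

$$P(x'')-P(x')=F(z'')-F(z')+\lambda\langle\theta',z''-z'\rangle+\lambda\gamma(x'',\theta')\ge\frac\mu2\|z''-z'\|^2.$$

Exchanging the two points gives $z'=z''$ and $P(x')=P(x'')$.

*Claim 3.* The restricted problem satisfies the same hypotheses with the same $x$ and $\theta$, and $x^\star$ is one of its stationary points. Apply Claim 2 to it. ∎

## Appendix C. Proof of Theorem 11

Here $\Pi$ projects onto $\operatorname{range}(A_E)^\perp$. Note that $\operatorname{Surv}(\mathcal B(\theta^\star,t))=E$ for $0\le t<\delta$.

*Growth.* Let $z=Ax$ and $b=\sum_{j\notin E}x_j\|a_j\|$. Then $\gamma(x,\theta^\star)\ge\delta b$ and $\|\Pi z\|\le\min(b,R_1)$. Taylor's formula and Lemma 8, applied to $\operatorname{Diag}(l^\star)$, give

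$$\begin{aligned}\varepsilon&=F(z)-F(z^\star)+\lambda\langle\theta^\star,z-z^\star\rangle+\lambda\gamma(x,\theta^\star)\\&\ge\frac{\nu_\star}4\|z-z^\star\|^2-2\kappa H_\star R_1b+\lambda\delta b\ \ge\ \frac{\nu_\star}4\|z-z^\star\|^2+\frac34\lambda\delta b.\end{aligned}\tag{14}$$

In particular, $\varepsilon\ge0$. Put $s=\sqrt{\varepsilon/\nu_\star}$, so that $13\kappa s\le R\le R_1$. From (14) and $\lambda\delta\ge8\nu_\star R_1$,

$$\|z-z^\star\|\le2s,\qquad b\le\frac{s^2}{6R_1}\le s.$$

*Steps 1 to 3.* Since $\|z-z^\star\|+2R\le R_\star$, we have $l\ge l^\star$ and $H\le H_\star$. Since $\|z-z^\star\|\le R$, we have $\|\vartheta(z)-\theta^\star\|\le HR/\lambda$. The ball of Step 2 thus contains $\theta^\star$ and lies in $\mathcal B(\theta^\star,\delta/4)$. Hence $T=E$ and $\nu\ge\nu_\star$.

It follows that $\|z-\bar z\|\le b<R$ and $\|\bar z-z^\star\|\le3s$. Therefore

$$e_\star:=\|\vartheta(\bar z)-\theta^\star\|\le3H_\star s/\lambda.$$

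The affine set of Step 3 contains $\theta^\star$. By Pythagoras' theorem, $e\le e_\star$ and $\|\theta-\theta^\star\|\le e_\star$, so $\|c-\theta^\star\|\le e_\star$. Hence $r\le2\kappa e_\star$, which gives (7).

*Step 5.* First,

$$\|c-\theta^\star\|+r+\bar\tau\le3\kappa e_\star+\frac{4\kappa H_\star R}\lambda\le\frac{9H_\star R}{13\lambda}+\frac\delta2<\delta,$$

so only indices of $E$ survive. Second, (14) applied to $\bar x$ gives $P(\bar x)\ge P(x^\star)$, so $[P(x)-P(\bar x)]^+\le\varepsilon$. Finally,

$$h\ge\nu_\star\Big(\frac{R^2}4-3\kappa sR\Big)\ge\frac{\nu_\star R^2}{52}>\frac{\nu_\star R^2}{169}\ge\varepsilon.$$

The algorithm therefore accepts. Since $\|\bar z-z^\star\|\le R$, Theorem 4 gives $\theta^\star\in\mathcal B(c,r)$.

*Convex case.* Suppose that (6) holds and $\|z-z^\star\|>R_1$. Some point of $[x^\star,x]$ has fit at distance exactly $R_1$ from $z^\star$, and its suboptimality is at most $\varepsilon$. Applying (14) to it gives $R_1\le2s$, which contradicts (6). ∎

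## Appendix D. Proof of Proposition 12

For small $t$, we have $x_t\ge0$ and $\gamma(x_t,\theta^\star)=0$. The first line of (14) then gives $P(x_t)-P(x^\star)=O(t^2)$.

Let $j,k$ be in the support with $a_j\ne a_k$, and let $M=\nabla^2F(z^\star)\succ0$. For $i\in\{j,k\}$,

$$q_i(t):=a_i^{\mathsf T}\vartheta(Ax_t)=1-t\,a_i^{\mathsf T}MAd/\lambda+o(t).$$

The linear form $d\mapsto(a_j-a_k)^{\mathsf T}MAd$ is non-zero, as the choice $Ad=a_j-a_k$ shows. Take $d$ outside its kernel. After possibly exchanging $j$ and $k$, we have $q_j(t)-q_k(t)\ge K_1t$ for small $t$, with $K_1>0$. If $\theta=\sigma\vartheta(Ax_t)\in\Delta$ with $\sigma\ge0$, then $\sigma\le1/q_j(t)$. By (2),

$$\gamma(x_t,\theta)\ge[x_t]_k\big(1-q_k(t)/q_j(t)\big)\ge K_2t,\qquad K_2>0.$$

In particular $\theta\ne\theta^\star$, so $\mathcal S$ contains a segment ending at $\theta^\star$. The function $D$ is $C^2$ near $\theta^\star$, with $\nabla^2D(\theta^\star)=-\lambda^2M^{-1}$. Hence $\alpha\le\lambda^2\|M^{-1}\|$. By (10), the radius of Corollary 5 is at least $K\sqrt t$, and that of Theorem 2 is larger. ∎

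## Appendix E. Proof of Theorem 13

We use Sard's theorem: for a $C^\infty$ map into $\mathbb R^m$, the image of the set where the differential is not surjective has measure zero.

For index sets $I\subseteq J$, let $V_I=\operatorname{range}(A_I)$ and $\mathcal F_J=\{\theta:A_J^{\mathsf T}\theta=\mathbf 1\}$. When non-empty, $\mathcal F_J$ is a translate of $V_J^\perp$. On $\{u\in V_I:u+\epsilon_0>0\}\times\mathcal F_J$, define, with entry-wise operations,

$$\Psi_{I,J}(u,\theta)=w+\lambda w^{2-\beta}\theta,\qquad w=u+\epsilon_0.$$

These finitely many maps do not depend on $y$. Almost every $y$ is therefore a regular value of all of them. Fix such a $y$.

Let $x^\star$ be a local minimizer with support $I$ and saturated set $E\supseteq I$. The identity $\theta^\star=\vartheta(z^\star)$ reads $y=\Psi_{I,E}(z^\star,\theta^\star)$. Using $\lambda\theta^\star=w^{\beta-2}(y-w)$, the differential at this point is

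$$V_I\times V_E^\perp\ni(v,\xi)\ \longmapsto\ w^{2-\beta}\,(Mv+\lambda\xi),\qquad M=\nabla^2F(z^\star).$$

It is onto $\mathbb R^m$, and its domain has dimension $\dim V_I+m-\dim V_E\le m$. Hence $V_I=V_E$, and the differential is injective.

Perturbing the positive coordinates of $x^\star$ shows that $M$ is positive semidefinite on $V_I$. If $v\in V_I$ and $v^{\mathsf T}Mv=0$, then $Mv\in V_I^\perp=V_E^\perp$. The pair $(v,-Mv/\lambda)$ then lies in the kernel of the differential, so $v=0$. Thus $M$ is positive definite on $V_E$. ∎

## Appendix F. Proof of Theorem 14

Consider a graph with $n\ge3$ vertices, adjacency matrix $M$ and independence number $\iota$, and an integer $2\le p\le n$. Deciding whether $\iota\ge p$ is NP-complete (Karp, 1972). By Motzkin and Straus (1965), the minimum of $x^{\mathsf T}(I+M)x$ on the unit simplex is $1/\iota$. Let

$$Q=(2p-1)(I+M)-2\,\mathbf 1\mathbf 1^{\mathsf T}.$$

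The minimum of $x^{\mathsf T}Qx$ on the simplex is $(2p-1)/\iota-2$. It is at most $-1/n$ if $\iota\ge p$, and at least $1/n$ otherwise. All implied constants below depend only on $\beta$.

*Rows of either curvature.* Let $\psi_y(u)=d_\beta(y\mid1+u)-d_\beta(y\mid1)$ for $u\ge0$. Both $\psi_y$ and $\psi_y'$ are bounded below, and

$$\psi_y'(0)=1-y,\qquad\psi_y''(0)=(\beta-1)-(\beta-2)y.$$

In particular, $\psi_1''(0)=1$. Since $\beta\notin[1,2]$, the rational number $y_-=(\beta-1+1/q)/(\beta-2)$ is positive for a large enough integer $q$. It satisfies $\psi_{y_-}''(0)=-1/q$.

*A profile with two wells.* Fix an integer $N>q|3-\beta|$. Take one row $\mathbf 1^{\mathsf T}$ with datum $y_-$, and $N$ rows $\mathbf 1^{\mathsf T}/N$ with datum 2. With $\sigma=\|x\|_1$, they contribute

$$\varphi(\sigma)=\psi_{y_-}(\sigma)+N\psi_2(\sigma/N)$$

to $P(x)-P(0)$. We have $\varphi'(0)=-y_-$ and $\varphi''(0)=-1/q+(3-\beta)/N<0$.

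Hence $k(\sigma)=-\varphi(\sigma)/\sigma$ tends to $y_-$ at zero and exceeds $y_-$ for small $\sigma>0$. Its upper limit at infinity is at most zero. So $k$ attains a maximum $\lambda_0>y_-$ at some $\sigma_0>0$. There are also $b>0$ and rationals $0<\sigma_1<\sigma_0<\sigma_2$ such that $\lambda_0-k\ge b$ outside $[\sigma_1,\sigma_2]$.

*Encoding the graph.* Let $t=1/(Kn^4)$ for a large integer constant $K$. Add rows $t\,v^{\mathsf T}$ for the following vectors $v$, where $\mathbf e_i$ denotes a basis vector.

- With datum 1, take $2p-1$ copies of $\mathbf e_i+\mathbf e_j$ for each edge $\{i,j\}$. For each non-edge $\{i,j\}$, take $2p-1$ copies of both $\mathbf e_i$ and $\mathbf e_j$.
- With datum $y_-$, take $q(2p-1)(n-2)$ copies of each $\mathbf e_i$, and $2q$ copies of $\mathbf 1$.

There are $O(n^3)$ such rows. Their total Hessian at zero is

$$t^2\big[(2p-1)\big((n-1)I+M\big)-(2p-1)(n-2)I-2\,\mathbf 1\mathbf 1^{\mathsf T}\big]=t^2Q.$$

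Their total gradient at zero is $\ell\mathbf 1$, where $\ell=t(1-y_-)q\big((2p-1)(n-2)+2\big)$.

Choose a rational $\lambda$ such that $\zeta=\lambda+\ell-\lambda_0$ satisfies $|\zeta|\le t^3$. It is positive for large $K$. It can be computed in polynomial time, by evaluating the smooth elementary function $k$ on a grid of mesh $O(t^3)$ in $[\sigma_1,\sigma_2]$. For $x\ge0$ with $x\ne0$,

$$P(x)-P(0)=\sigma\big(\lambda_0-k(\sigma)\big)+\mathcal E(x),$$

where $\mathcal E(x)$ is $\zeta\sigma$ plus the sum, over the added rows, of $\psi_y(tv^{\mathsf T}x)-(1-y)\,tv^{\mathsf T}x$. The lower bound on $\psi_y'$ and Taylor's formula give, respectively,

$$\mathcal E(x)\ge-O(n^3t)\,\sigma\quad\text{for all }x\ge0,\qquad\mathcal E(x)=\frac{t^2}2x^{\mathsf T}Qx+O(n^3t^3)\quad\text{if }\sigma\le\sigma_2.$$

*The two cases.* Recall that $n^3t=1/(Kn)$, and take $K$ large.

If $\iota<p$, then $P(x)-P(0)\ge b\sigma/2$ when $\sigma\notin[\sigma_1,\sigma_2]$, and $P(x)-P(0)\ge t^2\sigma_1^2/(4n)$ otherwise. So zero is the unique global minimizer. Moreover, for every $j$,

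$$\lambda\big(1-a_j^{\mathsf T}\vartheta(0)\big)=\partial_jP(0)=\lambda_0-y_-+\zeta>0.$$

On input $x=0$, the algorithm must therefore return all indices.

If $\iota\ge p$, some $x$ with $\sigma=\sigma_0$ has $P(x)-P(0)\le-t^2\sigma_0^2/(4n)$. Since $P\ge\lambda\|\cdot\|_1$, a global minimizer exists, and it is non-zero. The algorithm cannot return all indices.

One call thus decides whether $\iota\ge p$. ∎

## References

A. Atamtürk and A. Gómez. Safe screening rules for $\ell_0$-regression from perspective relaxations. *ICML*, 2020.

C. F. Dantas, E. Soubies and C. Févotte. Expanding boundaries of Gap Safe screening. *JMLR*, 22, 2021. arXiv:2102.10846.

C. F. Dantas, E. Soubies and C. Févotte. Sphere refinement in Gap Safe screening. *IEEE Signal Processing Letters*, 30, 2023.

G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20, 1952.

L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific Journal of Optimization*, 8, 2012.

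F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9, 1998.

C. Févotte and J. Idier. Algorithms for nonnegative matrix factorization with the $\beta$-divergence. *Neural Computation*, 23, 2011.

C. Herzet, C. Elvira and H.-P. Dang. Region-free safe screening tests for $\ell_1$-penalized convex problems. *EUSIPCO*, 2022.

M. W. Jacobson and J. A. Fessler. An expanded theoretical treatment of iteration-dependent majorize-minimize algorithms. *IEEE Transactions on Image Processing*, 16, 2007.

T. B. Johnson and C. Guestrin. A fast, principled working set algorithm for exploiting piecewise linear structure in convex problems. Preprint, 2018.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

J. Liu, Z. Zhao, J. Wang and J. Ye. Safe screening with variational inequalities and its application to Lasso. *ICML*, 2014.

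A. Malti and C. Herzet. Safe screening tests for Lasso based on firmly non-expansiveness. *ICASSP*, 2016.

M. Massias, S. Vaiter, A. Gramfort and J. Salmon. Dual extrapolation for sparse generalized linear models. *JMLR*, 21, 2020.

T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39, 1987.

E. Ndiaye, O. Fercoq, A. Gramfort and J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. *JMLR*, 18, 2017.

A. Rakotomamonjy, G. Gasso and J. Salmon. Screening rules for Lasso with non-convex sparse regularizers. *ICML*, 2019.

R. T. Rockafellar. Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity. *Set-Valued and Variational Analysis*, 27, 2019.

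H. Saoud. Explicit criteria for finite-time identification in sparse primal–dual dynamics. arXiv:2610.24163, 2026.

J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4, 1979.

T.-L. Tran, C. Elvira, H.-P. Dang and C. Herzet. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987, 2022.

T.-L. Tran, C. Elvira, H.-P. Dang and C. Herzet. One to beat them all: "RYU" – a unifying framework for the construction of safe balls. *Open Journal of Mathematical Optimization*, 6, 2025.

H. Yamada and M. Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. arXiv:2102.04108, 2021.

Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57, 1992.
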